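# On the best possible efficiency of Monte Carlo schemes that reuse their past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Monte Carlo algorithms run reversible Markov kernels at several temperatures and recycle the states they have produced. The equi-energy sampler, parallel tempering and sequential Monte Carlo are examples. Atchadé [*Ann. Appl. Probab.* **20** (2010) 841–868] showed that the equi-energy sampler falls short of its limiting kernel. We determine how efficient any scheme can be if it uses the kernels as black boxes. Assuming only that the kernels are not nearly periodic, we show that at every sample size no scheme improves, locally uniformly, by more than a constant factor on a reversible Markov chain in equilibrium built from the same kernels. For schemes that keep their levels in equilibrium this chain is simulated tempering, and with positive kernels the gain in asymptotic variance is at most a factor 2. For uniformly ergodic kernels we find the smallest asymptotic variance exactly. Among equilibrium schemes it is attained by chains that do not interact. Among all schemes it is the square of a Kantorovich-type norm, which can be exponentially smaller, and a single adaptive algorithm attains it.

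## 1. Introduction

A common way of sampling from a difficult distribution $\pi$ is to place it at the end of a ladder $\pi^{(0)},\dots,\pi^{(K)}=\pi$ and to run a simple Markov kernel $P^{(l)}$ at each level. The levels must then communicate. In simulated tempering [18] one state travels along the ladder and nothing is remembered. Other methods keep more. Parallel tempering keeps one state per level, and sequential Monte Carlo keeps a population. The equi-energy (EE) sampler [17] and importance-resampling MCMC keep the whole past of each level and let the next level jump into it.

The case for the last two algorithms rests on their limiting kernels, which typically mix very quickly. Atchadé [1] asked whether the algorithms perform as well as these kernels, and showed that the EE sampler does not. This leaves two questions. Could a better use of the past remove the loss? And if the limiting kernel is the wrong benchmark, what is the right one?

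We answer both questions for the class of all schemes that know the energies of the levels and call reversible kernels $P^{(l)}$ as black boxes. A scheme may store, resample and post-process its past in any way, and it is charged only for its calls. The results are as follows.

- At every sample size, no scheme beats the best of an explicit family of reversible Markov chains by more than a constant factor (Theorem 3.1). No ergodicity is assumed, and the constant does not depend on the space or on the number of levels. Similarly, an accurate sampler forces a weak Poincaré inequality for such a chain (Theorem 3.2).
- The algorithms named above keep each level in equilibrium. With positive kernels, every scheme with this property has at least half the asymptotic variance of simulated tempering (Corollary 3.1).
- For uniformly ergodic kernels we identify the smallest asymptotic variance, both among equilibrium schemes and among all schemes, and we construct algorithms that attain it (Theorems 3.3 and 3.4).

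These results have limits. Methods that use gradients, the density of the reference measure or the internal form of the kernels lie outside the class. The benchmark chain is given its level weights and is started in equilibrium, so memory may still be useful for tuning and burn-in. The optimal algorithms are asymptotic constructions and are not offered as practical methods.

Earlier work on interacting samplers treats particular algorithms. Central limit theorems were obtained in [5, 8], convergence rates in [2], and conductance bounds on mixing times in [22]. In [20] the autocorrelations of the EE sampler are shown to decay faster than those of parallel tempering in an example. The best variance is found in [26] for weighted ensemble methods, and in [6] for one-dimensional Langevin dynamics with a biasing potential.

The idea of treating the reference measure as an unknown parameter comes from [16], and the efficiency theory for independent samples from [10]. Information bounds for a given Markov chain or Gibbs sampler are due to [11, 12, 13, 14], and these are the closest antecedents of our asymptotic results. There the mechanism that generates the data is fixed and only the estimator is chosen. Here the mechanism is arbitrary too.

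Section 2 defines the schemes. Section 3 states the results and ends with an example. Section 4 contains the proofs. Their main ingredient is a way of turning a function that varies slowly along the benchmark chain into a perturbation of all the kernels that no scheme can detect.

## 2. A class of Monte Carlo schemes

Let $(\mathcal X,\mathcal B)$ be a Polish space with its Borel $\sigma$-algebra, and let $K\ge0$. We fix measurable functions $E_0,\dots,E_K:\mathcal X\to\mathbb R$ and a bounded measurable function $f$. These are known.

A *model* is a tuple $\mathsf m=(\lambda,P^{(0)},\dots,P^{(K)})$. Here $\lambda$ is a measure with $0<Z_l:=\lambda(e^{-E_l})<\infty$ for each $l$, and $P^{(l)}$ is a Markov kernel that is reversible with respect to
$$\pi^{(l)}(dx)=Z_l^{-1}e^{-E_l(x)}\lambda(dx).$$
Thus $Q^{(l)}(dx,dy):=\pi^{(l)}(dx)P^{(l)}(x,dy)$ is symmetric. Several kernels with the same invariant law are accommodated by repeating an energy. We write $\pi=\pi^{(K)}$ and $\tilde f=f-\pi(f)$. The aim is to compute $\pi(f)$.

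### 2.1. A general scheme

**Algorithm 2.1** (A scheme with $n$ calls). Draw a random seed $\zeta$. For $k=1,\dots,n$:

1. Compute a level $L_k$ and a state $X_k$ as measurable functions of $(\zeta,Y_1,\dots,Y_{k-1})$.
2. Obtain $Y_k\sim P^{(L_k)}(X_k,\cdot)$.

Return a measurable function $T_n$ of $(\zeta,Y_1,\dots,Y_n)$.

The functions and the law of $\zeta$ are the same under every model. We write $\mathbb P$ and $\mathbb E$ for the law and expectation under $\mathsf m$.

A *weight* is a family $g=(g_0,\dots,g_K)$ of positive measurable functions with $\sum_l\pi^{(l)}(g_l)=1$. Weights describe where the calls are spent. For $\kappa\geq1$, a scheme is *$\kappa$-dominated by $g$* if there is a $\lambda$-null set $N_0$ such that
$$\frac1n\sum_{k=1}^n\mathbb P(L_k=l,\ X_k\in A\setminus N_0)\le\kappa\int_Ag_l\,d\pi^{(l)}\qquad\text{for all } l \text{ and } A\in\mathcal B.\tag{1}$$
By the Lebesgue decomposition, every scheme is 2-dominated by a weight equal to half its own occupation density plus a constant.

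A sequence of schemes $T=(T_n)$ has *limiting weight $g$* if, for all bounded measurable $\varphi_0,\dots,\varphi_K$,
$$\frac1n\sum_{k=1}^n\varphi_{L_k}(X_k)\longrightarrow\sum_l\pi^{(l)}(g_l\varphi_l)\qquad\text{in }\mathbb P\text{-probability}.\tag{2}$$

### 2.2. Equilibrium schemes

A weight with constant components is a positive probability vector, denoted by $a$. We call $T$ an *equilibrium scheme* if it has a constant limiting weight. It then spends a fraction $a_l$ of its calls on $P^{(l)}$, from states distributed in the limit as $\pi^{(l)}$.

In the EE sampler, level $l\ge1$ applies $P^{(l)}$ with probability $\theta_l$. Otherwise it proposes a past state of level $l-1$, and accepts it by a rule that involves only the energies. Stopped after $n$ calls, it is a scheme in our sense. Whenever its levels obey the law of large numbers (see [1], Corollary 3.1), it satisfies (2) with $a_l\propto\theta_l$, where $\theta_0=1$.

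Likewise, the following are equilibrium schemes whenever their laws of large numbers hold: the EE sampler with energy rings, importance-resampling MCMC, parallel tempering with reversible or nonreversible swaps, and resample-move sequential Monte Carlo. Exact draws at the first level correspond to $P^{(0)}(x,\cdot)=\pi^{(0)}$.

### 2.3. A reversible benchmark

Given a weight $g$, put $\nu_g=\sum_lg_l\pi^{(l)}$ and $w=d\pi/d\nu_g$.

**Algorithm 2.2** (The kernel $R_g$). From the state $x$:

1. Choose $l$ with probability proportional to $g_l(x)e^{-E_l(x)}/Z_l$.
2. Draw $y\sim P^{(l)}(x,\cdot)$. Move to $y$ with probability $\min(1,g_l(y)/g_l(x))$, and otherwise stay at $x$.

For a constant weight this is simulated tempering with the level drawn from its conditional law. In general it is a combination of simulated tempering and umbrella sampling [23]. The kernel $R_g$ is $\nu_g$-reversible, with Dirichlet form
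$$\mathcal E_g(h)=\frac12\sum_l\int Q^{(l)}(dx,dy)\min\big(g_l(x),g_l(y)\big)\big(h(y)-h(x)\big)^2 .$$

A path $W_1,\dots,W_n$ gives the estimator $\hat f_n=\sum_kw(W_k)f(W_k)/\sum_kw(W_k)$. To measure its error in equilibrium, choose $J$ uniformly in $\{1,\dots,n\}$, draw $W_J\sim\pi$, and run $R_g$ forward and backward from $W_J$. Let $e_n(g)$ be the mean of $|\hat f_n-\pi(f)|$. This path has density $n^{-1}\sum_kw(W_k)$ with respect to the stationary chain. Writing $\mathbb E_g$ for the stationary expectation, we therefore have
$$e_n(g)=\mathbb E_g\Big|\frac1n\sum_{k=1}^n(w\tilde f)(W_k)\Big|.\tag{3}$$
The asymptotic variance of simulated tempering is
$$\sigma^2_{\rm ST}(a)=\lim_{n\to\infty}\frac1n\,\mathbb E_a\Big(\sum_{k=1}^n(w\tilde f)(W_k)\Big)^2\in[0,\infty].$$

### 2.4. An adaptive scheme built from independent chains

A *design* $\mathsf d=(a,\gamma,\psi,A)$ consists of a positive probability vector $a$, positive functions $\gamma_0,\dots,\gamma_K$ on $\mathcal X$, real functions $\psi_0,\dots,\psi_{K-1}$ on $\mathcal X$, and antisymmetric functions $A_0,\dots,A_K$ on $\mathcal X^2$. All are measurable. The *size* of the design, assumed finite, is the smallest $M\ge2$ that bounds every $1/a_l$, $\gamma_l$, $1/\gamma_l$, $|\psi_l|$ and $|A_l|$.

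Put $\alpha_l=\min(1,e^{E_l-E_K})$ and $\alpha_l^*=\min(1,e^{E_K-E_l})$. Throughout, a function on $\mathcal X$ is also regarded as a function of the first coordinate on $\mathcal X^2$. Fix a point $x_0$.

**Algorithm 2.3** (A design run with $N$ calls).

1. Independently for each $l$, run $\lfloor a_lN\rfloor$ steps from $x_0$ of the chain that proposes $Y_k\sim P^{(l)}(X_k,\cdot)$ and accepts with probability $\min(1,\gamma_l(Y_k)/\gamma_l(X_k))$. Set
$$\hat Q_l(F)=\frac{\sum_kF(X_k,Y_k)/\gamma_l(X_k)}{\sum_k1/\gamma_l(X_k)}.$$
2. Return
$$\hat Q_K(f)+\sum_{l<K}\Big(\frac{\hat Q_l(\alpha_l\psi_l)}{\hat Q_l(\alpha_l)}-\frac{\hat Q_K(\alpha^*_l\psi_l)}{\hat Q_K(\alpha^*_l)}\Big)+\sum_{l\le K}\hat Q_l(A_l).\tag{4}$$

Both sums in (4) estimate zero under every model. The first does so by a bridge sampling identity [19], and the second by reversibility.

Let $\mathcal B_0$ be a countable algebra generating $\mathcal B$. A design is *simple* if $a$ is rational and its functions are rational linear combinations of indicators of sets in $\mathcal B_0$, or of products of two such sets. Let $\mathsf d_1,\mathsf d_2,\dots$ list the simple designs.

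**Algorithm 2.4** (Adaptive choice of the design). Let $m=\lfloor n^{1/3}\rfloor$, and let $J_n$ be the set of $j\le\log n$ for which $\mathsf d_j$ has size at most $\log n$.

1. For each $j\in J_n$, run $\mathsf d_j$ independently $2m$ times with $m$ calls each. From the outputs $t_1,\dots,t_{2m}$ compute $\hat\Sigma_j=\frac12\sum_{i\le m}(t_{2i}-t_{2i-1})^2$.
2. Run the design with the smallest $\hat\Sigma_j$ with the remaining calls, and return its output.

For the finitely many $n$ for which this is not defined, return 0. Calls lost to rounding are made and ignored.

## 3. Efficiency bounds

### 3.1. Notation and assumptions

Fix a model $\mathsf m$. For $\eta\in(0,1)$, let $B(\eta)$ be the set of models $\mathsf m'$ such that, for all $x$ and $l$,
$$(1-\eta)\lambda\le\lambda'\le(1+\eta)\lambda,\qquad(1-\eta)P^{(l)}(x,\cdot)\le P'^{(l)}(x,\cdot)\le(1+\eta)P^{(l)}(x,\cdot).$$
Primes refer to $\mathsf m'$. The kernels of models in $B(1/2)$ have the same spectral gaps as those of $\mathsf m$, up to absolute constants. A lower bound for all schemes must involve more than one model, because a scheme that returns a fixed number may be exact at $\mathsf m$.

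For a function $b_l$ on $\mathcal X^2$ attached to level $l$, put $\bar b_l(x)=\int P^{(l)}(x,dy)\,b_l(x,y)$. For a family $b=(b_0,\dots,b_K)$, put
$$I_g(b)=\sum_lQ^{(l)}(g_lb_l^2),\qquad I_\star(b)=\sup_gI_g(b)=\max_l\operatorname*{ess\,sup}_x\overline{b_l^2}(x).$$

A *direction* is a pair $(h,b)$ of bounded measurable functions, with $h$ defined on $\mathcal X$, such that for each $l$
$$\bar b_l=0\quad\lambda\text{-a.e.},\qquad h(x)+b_l(x,y)=h(y)+b_l(y,x)\quad Q^{(l)}\text{-a.e.}$$
It describes a relative change $h$ of $\lambda$, together with relative changes $b_l$ of the kernels that preserve reversibility. With suprema over all directions, define
$$V(g)=\sup\{2\pi(\tilde fh)-I_g(b)\},\qquad V_\star=\sup\{2\pi(\tilde fh)-I_\star(b)\}.$$

**Assumption (A1).** There is $\delta\in(0,1]$ such that the spectrum of each $P^{(l)}$ on $L^2(\pi^{(l)})$ lies in $[2\delta-1,1]$.

Under (A1), a weight $g$ is *admissible* if, for each $l$, either $g_l$ is constant or $P^{(l)}(x,\{x\})\ge\delta$ for all $x$.

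**Assumption (A2).** There are $n_0\geq1$, $\varepsilon_0>0$ and probability measures $\phi_l$ such that $[P^{(l)}]^{n_0}(x,\cdot)\ge\varepsilon_0\phi_l$ for all $x$ and $l$.

**Remark 3.1.** Assumption (A1) holds with $\delta=1/2$ for positive kernels. These include Gibbs updates, their mixtures, and Random Walk Metropolis with Gaussian proposals [4]. For lazy kernels it holds with $\delta=1/2$ and every weight is admissible.

Assumption (A2) is the uniform minorization used in [1], Section 3.4. We need it only to attain the bounds. By [21], Theorem 2.1, a reversible uniformly ergodic kernel has norm less than 1 on the centered functions in $L^2$. So (A2) implies a spectral gap, and (A1) for some $\delta$.

### 3.2. Comparison at a finite sample size

**Theorem 3.1.** *Assume (A1), and let $n\geq1$.*

1. *There is a model $\mathsf m'\in B(1/2)$ such that every scheme with $n$ calls satisfies*
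$$\mathbb E|T_n-\pi(f)|+\mathbb E'|T_n-\pi'(f)|\ \ge\ \frac{\delta}{24}\,\inf_ge_n(g).$$
2. *If a scheme with $n$ calls is $\kappa$-dominated by an admissible weight $g$, there is a model $\mathsf m'\in B(1/2)$ such that*
$$\mathbb E|T_n-\pi(f)|+\mathbb E'|T_n-\pi'(f)|\ \ge\ \frac{\delta}{24\sqrt\kappa}\,e_n(g).$$

*Proof.* See Section 4.3. ∎

Part 1 says that no use of memory beats the best chain $R_g$ by more than a constant. Part 2 identifies a competitor for a given scheme. If the time-averaged law of each level is at most $\kappa\pi^{(l)}$, the competitor is simulated tempering. If the kernels are lazy, every scheme is matched by the chain that spends its time where the scheme does.

The next result concerns sampling. Write $\operatorname{osc}(h)=\sup h-\inf h$.

**Theorem 3.2.** *Assume (A1). Consider a scheme with $n$ calls and output $T_n\in\mathcal X$ that is $\kappa$-dominated by an admissible weight $g$. Suppose that $|\mathbb P'(T_n\in A)-\pi'(A)|\le\varepsilon$ for all $A\in\mathcal B$ and $\mathsf m'\in B(1/2)$. Then, for every bounded measurable $h$,*
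$$\operatorname{Var}_\pi(h)\le\frac{310\,\kappa n}{\delta^2}\,\mathcal E_g(h)+\frac{68\,\varepsilon}{\delta}\operatorname{osc}(h)^2.\tag{5}$$
*Consequently, for every $N\ge1$,*
$$e_N(g)^2\le\operatorname{Var}_\pi(f)\Big(\frac{620\,\kappa n}{\delta^2N}+\frac{272\,\varepsilon}{\delta}\Big).$$

*Proof.* See Section 4.3. ∎

Thus, if a scheme produces one good sample in $n$ calls, the chain $R_g$ produces one effective sample every $O(n)$ steps, down to an accuracy set by $\varepsilon$.

### 3.3. The smallest asymptotic variance

For a sequence of schemes $T=(T_n)$, define
$$\sigma^2(T)=\sup_{c>0}\ \limsup_{n\to\infty}\ \sup_{\mathsf m'\in B(c/\sqrt n)}n\,\mathbb E'\big(T_n-\pi'(f)\big)^2 .$$
This is the asymptotic variance per call, in the usual locally uniform sense that rules out superefficiency.

**Theorem 3.3.** *The following hold at every model $\mathsf m$.*

1. *Every sequence of schemes satisfies $\sigma^2(T)\ge V_\star$. If it has limiting weight $g$, then $\sigma^2(T)\ge V(g)$.*
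2. *Suppose that, under every $\mathsf m'$ in some $B(\eta_0)$, the sequence has the constant limiting weight $a$ and $\sqrt n\,(T_n-\pi'(f))\Rightarrow\mathcal N(0,v(\mathsf m'))$. Then $\lim_{\eta\to0}\sup_{B(\eta)}v\ge V(a)$. In particular, $v(\mathsf m)\ge V(a)$ if $v$ is continuous at $\mathsf m$.*

*Proof.* See Section 4.4. ∎

**Theorem 3.4.** *At every model satisfying (A2), Algorithm 2.4 has*
$$\sigma^2(T)=V_\star=\inf_gV(g).$$
*Fix instead a positive probability vector $a$, and run Algorithm 2.4 over the designs with this $a$, with $\gamma_l\equiv1$, and with $\psi,A$ simple. At every model satisfying (A2), this scheme has limiting weight $a$ and $\sigma^2(T)=V(a)$.*

*Proof.* See Section 4.5. ∎

The second scheme runs the chains $P^{(l)}$ independently and combines them afterward. So, among equilibrium schemes, interaction between levels achieves nothing asymptotically that post-processing cannot.

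**Remark 3.2.** By homogeneity, $V_\star^{1/2}=\sup\{\pi(\tilde fh):I_\star(b)\le1\}$, which has the form of a Kantorovich–Rubinstein norm. For instance, let $\mathcal X$ be finite and $K=0$. Let $P^{(0)}$ be irreducible, satisfy (A1), and have all nonzero off-diagonal entries at least $p$. Let $\mathsf W$ be the cost of transporting the positive part of $\tilde f\pi$ to its negative part in the graph distance. Then
$$\delta^2\mathsf W^2/4\le V_\star\le4\mathsf W^2/p .$$
The upper bound follows from $h(y)-h(x)=b_0(x,y)-b_0(y,x)$. The lower bound follows from Lemma 4.2, after rescaling, with $h$ 1-Lipschitz and $s_0=(h(x)+h(y))/2$. The heights of energy barriers do not appear.

### 3.4. Equilibrium schemes and simulated tempering

Write $\langle\cdot,\cdot\rangle_l$ for the inner product of $L^2(\pi^{(l)})$.

**Proposition 3.1.** *Assume (A1), and let $a$ be a constant weight. Then*
$$V(a)=\sup_{h\text{ bounded}}\Big\{2\pi(\tilde fh)-\sum_la_l\big\langle h,(I-P^{(l)})(I+P^{(l)})^{-1}h\big\rangle_l\Big\}\ \ge\ \delta\,\sigma^2_{\rm ST}(a).\tag{6}$$

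*Proof.* See Section 4.6. ∎

Combining this with Theorem 3.3 gives the following.

**Corollary 3.1.** *Under (A1), every equilibrium scheme with limiting weight $a$ satisfies $\sigma^2(T)\ge\delta\,\sigma^2_{\rm ST}(a)$. With positive kernels, $\sigma^2(T)\ge\frac12\sigma^2_{\rm ST}(a)$ for every $f$ and any number of levels.*

**Remark 3.3.** For $K=0$, the supremum in (6) is the asymptotic variance of the plain chain (compare [13, 14]). A chain that resamples its own past and stays in equilibrium therefore gains nothing.

The constant $\delta$ in (6) cannot be improved for any $\delta\in(0,1)$. Take an even cycle with counting measure, $K=1$, $E_0=E_1=0$ and $a=(\frac12,\frac12)$. Let $P^{(l)}=\delta I+(1-\delta)S_l$, where $S_0$ and $S_1$ swap along the two perfect matchings. Then $(I-P^{(l)})(I+P^{(l)})^{-1}=(I-P^{(l)})/(2\delta)$, so $V(a)=\delta(\sigma^2_{\rm ST}(a)+\operatorname{Var}_\pi f)$. If $f$ is the indicator of half the cycle, $V(a)/\sigma^2_{\rm ST}(a)\to\delta$ as the cycle grows.

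### 3.5. An example

Let $\mathcal X=\{0,1\}^d$ with counting measure, where $d$ is a multiple of 4, and let $S(x)=\sum_ix_i$. Take $E_l=-\beta_l\,(S-3d/4)_+$ with $\beta_l\ge0$, and $f=\mathbf 1\{S>3d/4\}$. Let $P^{(l)}$ hold with probability $1/2$, and otherwise make a Metropolis flip of a uniform coordinate.

Choose $\beta_K$ so that $\pi(f)=1/2$. Then $\beta_K\le\log16$, because at that value the all-ones state alone has mass $2^d$ before normalization. The rest of the ladder is arbitrary.

*The limiting kernel of the EE sampler has bounded variance.* This kernel is $\theta_KP^{(K)}+(1-\theta_K)R$, where $R$ is the independence sampler with proposal $\pi^{(K-1)}$. If $0\le\beta_K-\beta_{K-1}\le1/d$, then $R(x,\cdot)\ge e^{-1/4}\pi$. The asymptotic variance is therefore at most $1/(1-\theta_K)$.

*Every equilibrium scheme has exponentially large variance.* Since $Z_l\ge2^d$, Hoeffding's inequality gives $\pi^{(l)}(S=3d/4)\le e^{-d/8}$. Hence $\mathcal E_a(f)\le e^{-d/8}/8$. Taking multiples of $f$ for $h$ in (6) gives, for every ladder and every $a$,
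$$V(a)\ge\operatorname{Var}_\pi(f)^2/\mathcal E_a(f)\ge e^{d/8}/2 .$$

*The best scheme has polynomial variance.* Each neighbor of $x$ has probability at least $1/(32d)$ under $P^{(K)}$. So $I_\star(b)\le1$ implies $\sum_{y\sim x}b_K(x,y)^2\le32d$. Join two states by flipping the coordinates where they differ in uniformly random order. When $k$ flips remain, the next step $(x,y)$ has $|b_K(x,y)|$ at most $\sqrt{32d/k}$ on average. The same holds for the reversed path. Since $h(y)-h(x)=b_K(x,y)-b_K(y,x)$, we get $\operatorname{osc}(h)\le4\sqrt{32}\,d$. Finally $\pi(\tilde fh)\le\operatorname{osc}(h)/4$, so $V_\star\le32d^2$.

No modification of the EE sampler that keeps its levels in equilibrium can come near its limiting kernel here. The exponential cost can be avoided, but only by making the calls out of equilibrium.

## 4. Proofs

We use the following case of Fan's minimax theorem [7]. Let $\mathcal C$ be a nonempty closed bounded convex subset of a Hilbert space, and let $\mathcal D$ be a convex set. If $\Psi:\mathcal C\times\mathcal D\to\mathbb R$ is convex and continuous in its first argument and affine in its second, then $\min_{\mathcal C}\sup_{\mathcal D}\Psi=\sup_{\mathcal D}\min_{\mathcal C}\Psi$.

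We also use the truncations $\chi_j(u)=j\tanh(u/j)$. They satisfy $0\le\chi_j'\le1$ and $|\chi_j''|\le1/j$.

### 4.1. Preliminary results on reversible kernels

The first lemma solves $\bar s=r$ among symmetric functions, with bounds in $L^\infty$ and $L^2$ at the same time. Here $|\cdot|_\infty$ is the essential supremum.

**Lemma 4.1.** *Assume (A1) and fix $l$. For every bounded measurable $r$ on $\mathcal X$ there is a symmetric $s$ on $\mathcal X^2$ such that $\bar s=r$ a.e.,*
$$|s|\le3\delta^{-1}|r|_\infty\qquad\text{and}\qquad Q^{(l)}(s^2)\le9\delta^{-2}\pi^{(l)}(r^2).$$

*Proof.* Write $\mu=\pi^{(l)}$, $Q=Q^{(l)}$ and $D\varphi(x,y)=(\varphi(x)+\varphi(y))/2$ for bounded $\varphi$. Assumption (A1) says that $Q((D\varphi)^2)\ge\delta\mu(\varphi^2)$. We first deduce
$$Q(|D\varphi|)\ge\delta\,\mu(|\varphi|),\tag{7}$$
which is the easy half of the Cheeger inequality for the bottom of the spectrum [24]. If $\varphi$ takes values in $\{-1,0,1\}$, then $|D\varphi|\ge(D\varphi)^2$ and (7) follows. In general, put $\varphi_t=\operatorname{sgn}(\varphi)\mathbf 1\{|\varphi|>t\}$ and use $|\varphi|=\int_0^\infty|\varphi_t|\,dt$ and $|D\varphi|=\int_0^\infty|D\varphi_t|\,dt$.

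Let $c=3/\delta$ and $H(u)=\max_{|z|\le1}(2zu-z^2)$. The odd function $G(u)=\operatorname{sgn}(u)H(u)$ has derivative $2\min(|u|,1)$. Hence $|D(G\circ\varphi)|\le2\xi|D\varphi|$, where $\xi=\min\{1,\max(|\varphi(x)|,|\varphi(y)|)\}$. By (7) and the definition of $H$,
$$3\mu(H(\varphi))\le Q(2\xi\,c|D\varphi|)\le Q(\xi^2)+Q(H(cD\varphi)).$$
Since $\xi^2\le H(\varphi(x))+H(\varphi(y))$, this gives
$$\mu(H(\varphi))\le Q(H(cD\varphi)).\tag{8}$$

By scaling we may assume $|r|_\infty=1$. For symmetric $z$ with $|z|\le1$ and bounded $\varphi$, let
$$\Psi(z,\varphi)=Q(z^2)+2\mu(r\varphi)-2c\,Q(zD\varphi).$$
By (8) and the definition of $H$,
$$\min_z\Psi(z,\varphi)=2\mu(r\varphi)-Q(H(cD\varphi))\le\mu(r^2).$$
The minimax theorem gives one $z$ with $\Psi(z,\varphi)\le\mu(r^2)$ for all $\varphi$. By symmetry, $Q(zD\varphi)=\mu(\bar z\varphi)$. The part of $\Psi$ that is linear in $\varphi$ must vanish, so $c\bar z=r$ a.e. and $Q(z^2)\le\mu(r^2)$. Take $s=cz$. ∎

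**Lemma 4.2.** *Assume (A1). Let $|h|\le1$, let $s_0,\dots,s_K$ be symmetric with $|s_l|\le1$, and write $s-h=(s_l-h)_l$. Let $\mathcal I$ be either $I_\star$, or $I_g$ for an admissible $g$. Then there is a direction $(h,b)$ with*
$$|b_l|\le8/\delta\qquad\text{and}\qquad\mathcal I(b)\le16\,\delta^{-2}\,\mathcal I(s-h).$$

*Proof.* Put $r_l=h-\bar s_l$. Then $|r_l|\le2$ and $r_l^2\le\overline{(s_l-h)^2}$. We set $b_l=s_l-h+s_l^*$, where $s_l^*$ is symmetric with $\overline{s_l^*}=r_l$. This makes $(h,b)$ a direction.

If $\mathcal I=I_g$ and $g_l$ is not constant, take $s_l^*(x,y)=\mathbf 1\{x=y\}\,r_l(x)/P^{(l)}(x,\{x\})$. Then $|s^*_l|\le2/\delta$, and $\overline{(s_l^*)^2}\le r_l^2/\delta$ pointwise. In all other cases take $s_l^*$ from Lemma 4.1, using its first bound for $I_\star$ and its second for constant $g_l$.

In every case $|s_l^*|\le6/\delta$ and $\mathcal I(s^*)\le9\delta^{-2}\mathcal I(s-h)$. The triangle inequality for $\mathcal I^{1/2}$ finishes the proof. ∎

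**Lemma 4.3.** *Let $g$ be a weight and $n\geq 1$.*

1. *For $G\in L^2(\nu_g)$,*
$$\frac1n\mathbb E_g\Big(\sum_{k=1}^nG(W_k)\Big)^2\le2\sup_{h\text{ bounded}}\{2\nu_g(Gh)-\mathcal E_g(h)\}.$$
2. *There is $h$ with $|h|\le1$, $\pi(\tilde fh)=e_n(g)$ and $\mathcal E_g(h)\le2/n$.*
3. *For every $h$ with $|h|\le1$ there are symmetric $s_l$ with $|s_l|\le1$ and $I_g(s-h)\le\mathcal E_g(h)$.*

*Proof.* Part 1 is a standard spectral bound (see [15]). The supremum equals the integral of $1/(1-t)$ against the spectral measure of $G$. The left side is the integral of $n^{-1}\sum_{j,k\le n}t^{|j-k|}$, and for $t\in[-1,1)$,
$$\frac1n\sum_{j,k\le n}t^{|j-k|}=\frac{1+t}{1-t}-\frac{2t(1-t^n)}{n(1-t)^2}\le\frac{1+t}{1-t}+1=\frac2{1-t}.$$

For part 2, let $\xi$ be the sign of $\sum_k(w\tilde f)(W_k)$, and set
$$h(x)=\frac1n\sum_{k=1}^n\mathbb E_g(\xi\mid W_k=x).$$
Then $|h|\le1$, and $\nu_g(Gh)=\mathbb E_g[\xi\,n^{-1}\sum_kG(W_k)]$ for all $G\in L^1(\nu_g)$. The choice $G=w\tilde f$ gives $\pi(\tilde fh)=e_n(g)$, by (3). For $G=(I-R_g)h$, the supremum in part 1 equals $\mathcal E_g(h)$. So this choice gives $\mathcal E_g(h)\le(2\mathcal E_g(h)/n)^{1/2}$.

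For part 3, take
$$s_l(x,y)=\frac{g_l(x)h(x)+g_l(y)h(y)}{g_l(x)+g_l(y)}.$$
By the symmetry of $Q^{(l)}$,
$$I_g(s-h)=\frac12\sum_l\int Q^{(l)}(dx,dy)\,\frac{g_l(x)g_l(y)}{g_l(x)+g_l(y)}\,(h(y)-h(x))^2\le\mathcal E_g(h).\qquad∎$$

### 4.2. Perturbed models

Let $(h,b)$ be a direction. Setting $b_l(x,\cdot)=0$ for $x$ in a $\lambda$-null set leaves it a direction. So we assume that $\bar b_l=0$ and $\overline{b_l^2}\le I_\star(b)$ everywhere. When (1) is in force we also assume that $b_l(x,\cdot)=0$ on $N_0$.

For small $|t|$, define $\mathsf m_t$ by
$$\lambda_t=(1+th)\lambda,\qquad P_t^{(l)}(x,dy)=\Big(1+\frac{t\,b_l(x,y)}{1+th(x)}\Big)P^{(l)}(x,dy).$$
Each $P_t^{(l)}$ is a Markov kernel. The measure $Q_t^{(l)}$ is proportional to $(1+t(h+b_l))Q^{(l)}$, which is symmetric. So $\mathsf m_t$ is a model, and
$$\vartheta(t):=\pi_t(f)=\pi(f)+\frac{t\,\pi(\tilde fh)}{1+t\pi(h)}.\tag{9}$$

For any scheme, the law $\mathbb P_t$ of $(\zeta,Y_1,\dots,Y_n)$ under $\mathsf m_t$ has density
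$$\Lambda_t=\prod_{k=1}^n(1+z_k),\qquad z_k=\frac{t\,b_{L_k}(X_k,Y_k)}{1+th(X_k)},$$
with respect to $\mathbb P$. The $z_k$ are martingale differences under $\mathbb P$. Put $\hat I_n=n^{-1}\sum_k\overline{b^2_{L_k}}(X_k)$. Then $\hat I_n\le I_\star(b)$, and $\mathbb E\hat I_n\le\kappa I_g(b)$ under (1).

**Lemma 4.4.** *If $|h|\le1$, $|b_l|\le8/\delta$ and $0<t\le\delta/17$, then $\mathsf m_t\in B(1/2)$ and*
$$-\mathbb E\log\Lambda_t\le(17t/16)^2\,n\,\mathbb E\hat I_n .$$

*Proof.* We have $1+th\ge16/17$, so $|tb_l/(1+th)|\le1/2$. Now use $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. ∎

### 4.3. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We use Le Cam's two-point method [25], and begin with part 2. Put $e=e_n(g)$. Lemmas 4.3 and 4.2 give a direction with $|h|\le1$, $|b_l|\le8/\delta$ and
$$\pi(\tilde fh)\ge e,\qquad\mathbb E\hat I_n\le\frac{32\,\kappa}{\delta^2n}.\tag{10}$$

Take $t=\delta/(17\sqrt\kappa)$ and $\mathsf m'=\mathsf m_t$. Lemma 4.4 gives $-\mathbb E\log\Lambda_t\le1/8$. By Pinsker's inequality, $\mathbb E\min(1,\Lambda_t)\ge3/4$. By (9), $\pi'(f)-\pi(f)\ge\delta e/(18\sqrt\kappa)$. Therefore
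$$\mathbb E|T_n-\pi(f)|+\mathbb E'|T_n-\pi'(f)|\ge|\pi'(f)-\pi(f)|\;\mathbb E\min(1,\Lambda_t)\ge\frac{\delta e}{24\sqrt\kappa}.$$

For part 1, put $e=\inf_ge_n(g)$. Let $\mathcal C$ be the set of $(h,s)$ with $|h|\le1$, $s_l$ symmetric, $|s_l|\le1$ and $\pi(\tilde fh)\ge e$. It is a closed bounded convex subset of $L^2(\sum_l\pi^{(l)})\times\prod_lL^2(Q^{(l)})$. The function $I_g(s-h)$ is affine in $g$. It is convex in $(h,s)$, and continuous on $\mathcal C$ by dominated convergence.

By Lemma 4.3, $\min_{\mathcal C}I_g(s-h)\le2/n$ for every weight $g$. The minimax theorem gives $(h,s)\in\mathcal C$ with $I_\star(s-h)\le2/n$. Lemma 4.2 then gives one direction for which (10) holds with $\kappa=1$ for every scheme. We conclude as before. ∎

*Proof of Theorem 3.2.* We may assume that $\pi(h)=0$ and $\operatorname{osc}(h)=1$, so that $|h|\le1$. Put $v=\pi(h^2)$ and $t=\delta/17$. If $v\le4\varepsilon/t$, then (5) holds. So assume $v>4\varepsilon/t$.

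Lemmas 4.2–4.4 give a direction $(h,b)$ with $\mathsf m_t\in B(1/2)$ and
$$\mathbb E(\sqrt{\Lambda_t}-1)^2\le-\mathbb E\log\Lambda_t\le\kappa n\,\mathcal E_g(h)/16 .$$
We have $\pi_t(h)=tv$ and $\pi_t(h^2)\le(1+t)v$. The accuracy of the sampler therefore gives
$$\mathbb E_th(T_n)-\mathbb Eh(T_n)\ge tv-2\varepsilon\ge tv/2,$$
$$\mathbb E_th^2(T_n)+\mathbb Eh^2(T_n)\le(2+t)v+2\varepsilon\le2.1\,v .$$
Write $\Lambda_t-1=(\sqrt{\Lambda_t}-1)(\sqrt{\Lambda_t}+1)$ and apply the Cauchy–Schwarz inequality. This gives $t^2v^2/4\le4.2\,v\,\kappa n\,\mathcal E_g(h)/16$, and so $v\le310\,\delta^{-2}\kappa n\,\mathcal E_g(h)$. This proves (5).

For the last claim, take $h$ from Lemma 4.3(2) with $N$ in place of $n$, and use $e_N(g)^2\le\operatorname{Var}_\pi(f)\operatorname{Var}_\pi(h)$. ∎

### 4.4. Proof of Theorem 3.3

We use a truncated form of the van Trees inequality [9]. Part 2 is in the spirit of [3]. Fix a direction, and let $C$ denote constants that depend only on it. For small $|t|$ we have $\mathsf m_t\in B(C|t|)$.

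The score $\partial_t\log\Lambda_t$ is the sum over $k$ of
$$\frac{b_{L_k}}{(1+t(h+b_{L_k}))(1+th)}(X_k,Y_k).$$
These terms are martingale differences under $\mathbb P_t$. So the score has mean zero and variance at most $(1+C|t|)\,n\,\mathbb E_t\hat I_n$.

Let $p(t)=\frac{15}{16\tau}(1-t^2/\tau^2)^2$ on $[-\tau,\tau]$. This probability density satisfies $\int p'^2/p=10/\tau^2$. Put $D_t=\sqrt n\,(T_n-\vartheta(t))$. The derivative of $p(t)\,\mathbb E[\Lambda_t\chi_j(D_t)]$ integrates to zero, so
$$\sqrt n\int p\,\vartheta'\,\mathbb E_t\chi_j'(D_t)\,dt=\int p\,\mathbb E_t\Big[\chi_j(D_t)\Big(\frac{p'}p+\partial_t\log\Lambda_t\Big)\Big]dt .$$
By the Cauchy–Schwarz inequality,
$$\Big(\int p\,\vartheta'\,\mathbb E_t\chi_j'(D_t)\,dt\Big)^2\le\Big(\int p\,\mathbb E_t\chi_j(D_t)^2dt\Big)\Big(\frac{10}{n\tau^2}+(1+C\tau)\int p\,\mathbb E_t\hat I_n\,dt\Big).\tag{11}$$

For part 1, take $\tau=c/\sqrt n$. Let $j\to\infty$ and then $n\to\infty$. Since $\vartheta'(0)=\pi(\tilde fh)$ and $\hat I_n\le I_\star(b)$, we obtain
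$$\pi(\tilde fh)^2\le\sigma^2(T)\big(10/c^2+I_\star(b)\big).$$
Hence $2\pi(\tilde fh)-I_\star(b)\le\sigma^2(T)+10/c^2$. Let $c\to\infty$ and take the supremum over directions.

If (2) holds, then $\hat I_n\to I_g(b)$ in $L^2(\mathbb P)$, because $\hat I_n$ is bounded. Also $\mathbb E\Lambda_t^2\le(1+Ct^2)^n\le e^{Cc^2}$ for $|t|\le\tau$. So $\mathbb E_t\hat I_n\to I_g(b)$ uniformly in $|t|\le\tau$, and the same argument applies with $I_g(b)$ in place of $I_\star(b)$.

For part 2, keep a small $\tau$ fixed. For $|t|\le\tau$,
$$\mathbb E_t\hat I_n\to\sum_la_l\pi_t^{(l)}\big(\overline{b_l^2}\big)\le(1+C\tau)I_a(b).$$
In (11), let $n\to\infty$ and then $j\to\infty$, using the central limit theorem and dominated convergence. This gives
$$\Big(\int p\,\vartheta'\,dt\Big)^2\le(1+C\tau)^2\,I_a(b)\sup_{B(C\tau)}v$$
whenever the supremum is finite. Let $\tau\to0$ and conclude as before. ∎

### 4.5. Proof of Theorem 3.4

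Assume (A2). Let $\mathcal H=\prod_lL^2(Q^{(l)})$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal T$ be the set of $b\in\mathcal H$ such that every $\bar b_l=0$ and, for some $h\in\bigcap_lL^2(\pi^{(l)})$, every $h+b_l$ is symmetric.

Since $h(y)-h(x)=b_l(x,y)-b_l(y,x)$, the spectral gaps give $\operatorname{Var}_{\pi^{(l)}}(h)\le C\,Q^{(l)}(b_l^2)$ for each $l$. The $\pi^{(l)}$ are mutually equivalent. It follows that $h$ is determined by $b$ up to a constant, that $\mathcal T$ is closed, and that $\ell(b):=\pi(\tilde fh)$ is a continuous linear functional on $\mathcal T$.

**Lemma 4.5.** *For each $b\in\mathcal T$ there are directions $(h^j,b^j)$ with $b^j\to b$ in $\mathcal H$ and $\limsup_jI_\star(b^j)\le I_\star(b)$.*

*Proof.* Put $h^j=\chi_j(h)$ and $c^j_l=\chi_j(h+b_l)-\chi_j(h)$. Then $h^j+c^j_l$ is bounded and symmetric. Also $|c^j_l|\le|b_l|$, so $c^j\to b$ in $\mathcal H$ by dominated convergence.

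The bounded function $r^j_l=\overline{c^j_l}$ therefore tends to 0 in $L^2(\pi^{(l)})$. Taylor's formula and $\bar b_l=0$ give $|r^j_l|\le\overline{b_l^2}/(2j)$. Let $s_l^j$ be given by Lemma 4.1 for $r_l^j$, and put $b^j=c^j-s^j$. Then $(h^j,b^j)$ is a direction and $b^j\to b$. Moreover,
$$I_\star(b^j)^{1/2}\le I_\star(b)^{1/2}+\frac{3I_\star(b)}{2\delta j}.\qquad∎$$

Call a weight *bounded* if its components are bounded above and away from zero. For such $g$, let $b^g\in\mathcal T$ be the Riesz representative of $\ell$, defined by $\langle gb^g,b\rangle=\ell(b)$ for all $b\in\mathcal T$. By Lemma 4.5,
$$V(g)=\max_{b\in\mathcal T}\{2\ell(b)-I_g(b)\}=I_g(b^g).\tag{12}$$
Let $\mathcal G$ be the convex set of weights whose components are finite linear combinations of indicators of sets in $\mathcal B_0$.

**Lemma 4.6.** $\inf_{g\in\mathcal G}V(g)=\inf_gV(g)=V_\star$.

*Proof.* Clearly $V(g)\ge V_\star$ for every $g$. Fix a constant weight $a$ and $\tau\in(0,1)$. On $\mathcal T\times\mathcal G$ put
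$$\Psi(b,g)=\tau I_a(b)+(1-\tau)I_g(b)-2\ell(b).$$
This function is positive outside a closed ball $\mathcal C\subset\mathcal T$ that does not depend on $g$. So (12) gives
$$\min_{\mathcal C}\Psi(\cdot,g)=-V(\tau a+(1-\tau)g)\le-\inf_{\mathcal G}V .$$
Since $\mathcal B_0$ generates $\mathcal B$, we have $\sup_{g\in\mathcal G}I_g(b)=I_\star(b)$. The minimax theorem therefore gives $b\in\mathcal T$ with
$$\inf_{\mathcal G}V\le2\ell(b)-(1-\tau)I_\star(b).$$
By Lemma 4.5 and homogeneity, the right side is at most $V_\star/(1-\tau)$. Let $\tau\to0$. ∎

We now analyze Algorithm 2.3. A design determines the bounded weight $g_l=a_l\gamma_l/\pi^{(l)}(\gamma_l)$. For $l<K$, let $\mu_l$ be the probability measure proportional to $\min(e^{-E_l},e^{-E_K})\lambda$. It is proportional to both $\alpha_l\pi^{(l)}$ and $\alpha_l^*\pi$. Define $F\in\mathcal H$ by
$$F_l=A_l+\frac{\alpha_l(\psi_l-\mu_l(\psi_l))}{\pi^{(l)}(\alpha_l)}\quad(l<K),\qquad F_K=A_K+\tilde f-\sum_{l<K}\frac{\alpha^*_l(\psi_l-\mu_l(\psi_l))}{\pi(\alpha^*_l)}.$$

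At level $l$, the pairs $(X_k,Y_k)$ form a Markov chain with invariant law $\omega_l=a_l^{-1}g_lQ^{(l)}$. Write $\mathrm{av}_l(G)$ for the asymptotic variance of a centered function $G$ along this chain. Put
$$\Sigma(\mathsf d)=\sum_la_l\,\mathrm{av}_l(F_l/g_l).$$

In the next lemma, $O(u)$ denotes a quantity bounded by $CM^qu$, where $C$ and $q$ do not depend on the design, $N$, $\eta$ or $\mathsf m'$.

**Lemma 4.7.** *Let $\mathsf d$ have size $M$, let $N\ge2M$, and let $\mathsf m'\in B(\eta)$ with $\eta\le1/2$. Let $T$ be the output of Algorithm 2.3, and put $D=\sqrt N\,(T-\pi'(f))$. Then*
$$\mathbb E'D=O(N^{-1/2}),\qquad\mathbb E'D^2=\Sigma(\mathsf d)+O(\eta+N^{-1/2}),\qquad\mathbb E'D^4=O(1).$$

*Proof.* Fix a level, drop it from the notation, and let $\Pi'$ be the kernel of the pair chain under $\mathsf m'$. We have $P'\ge P/2$, and every proposal is accepted with probability at least $M^{-2}$. So (A2) gives
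$$(\Pi')^{n_0+1}(\,\cdot\,,d(x,y))\ge\varepsilon_0(2M^2)^{-n_0}\,\phi(dx)P'(x,dy).$$

Let $G'=O(1)$ be centered under $\omega'$. Then $U'=\sum_{j\ge0}(\Pi')^jG'$ is $O(1)$ and solves the Poisson equation. The sum $S$ of $G'$ over the $N_l=\lfloor a_lN\rfloor$ pairs is therefore a martingale with increments $O(1)$, plus a remainder $O(1)$. Hence
$$\mathbb E'S=O(1),\qquad\|S\|_8=O(\sqrt N),\qquad\mathbb E'S^2=N_l\,\mathrm{av}'(G')+O(\sqrt N).\tag{13}$$
The second bound is Burkholder's inequality. For the third, apply the first bound to the conditional variance $\Pi'(U'^2)-(\Pi'U')^2$, centered at its $\omega'$-mean $\mathrm{av}'(G')$.

The operator $\Pi'-\Pi$ has norm at most $\eta$ on bounded functions. If $G$ is centered under $\omega$ and $U-\Pi U=G$, then
$$\omega'(G)=\omega'((\Pi'-\Pi)U),\qquad(I-\Pi')(U'-U)=G'-G+(\Pi'-\Pi)U .$$
The first identity shows that $\omega'-\omega$ is $O(\eta)$ in total variation. If $G'-G=O(\eta)$, the second shows that $U'-U$ is within $O(\eta)$ of a constant. In that case
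$$\mathrm{av}'(G')=\mathrm{av}(G)+O(\eta).\tag{14}$$

Each ratio in (4) has the form $\hat\rho=\sum_k(uz)(X_k,Y_k)/\sum_ku(X_k)$. Here $u$ is one of $1/\gamma$, $\alpha_l/\gamma$ and $\alpha_l^*/\gamma$, and $z=O(1)$. Thus $0<u\le M$ and $1/\omega'(u)=O(1)$. Put $\rho=\omega'(uz)/\omega'(u)$. Let $\hat G$ and $\hat u$ be the path averages of the centered functions $u(z-\rho)/\omega'(u)$ and $1-u/\omega'(u)$. Then $\hat\rho-\rho=\hat G+(\hat\rho-\rho)\hat u$, and so
$$\hat\rho-\rho=\hat G+\hat G\hat u+(\hat\rho-\rho)\hat u^2 .$$
Since $|\hat\rho|\le\sup|z|$, (13) shows that the last two terms are $O(1/N)$ in $L^4$.

The values $\rho$, taken with the signs in (4), add up to $\pi'(f)$. Collecting the terms $\hat G$ level by level gives
$$T-\pi'(f)=\sum_l\frac1{N_l}\sum_{k\le N_l}\frac{a_lF_l'}{g_l'}(X_k,Y_k)+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_4=O(1/N),$$
where the inner sum runs along the chain of level $l$. The levels are independent, and $F_l'/g_l'-F_l/g_l=O(\eta)$. The lemma follows from (13) and (14). ∎

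**Lemma 4.8.** *Fix $a$ and $\gamma$, with associated weight $g$. The infimum of $\Sigma(\mathsf d)$ over simple $\psi$ and $A$ is at most $V(g)$.*

*Proof.* As $\psi$ and $A$ range over bounded functions, $F$ ranges over $F^0+\mathcal N$, where $F^0=(0,\dots,0,\tilde f)$ and $\mathcal N$ is a linear subspace of $\mathcal H$. Simple $\psi$ and $A$ give a dense subset of this range. We claim that $gb^g$ lies in its closure. It suffices to show that $\langle gb^g-F^0,s\rangle=0$ for every $s\in\mathcal H$ orthogonal to $\mathcal N$.

Take such an $s$. Varying $A_l$ shows that $s_l$ is symmetric. Varying $\psi_l$ shows that
$$\mu_l\big((\psi_l-\mu_l(\psi_l))(\bar s_l-\bar s_K)\big)=0$$
for all bounded $\psi_l$, so $\bar s_l-\bar s_K$ is a.e. constant. Hence $b=(s_l-\bar s_l)_l$ belongs to $\mathcal T$, with $h=\bar s_K$. Since $\overline{b^g_l}=0$,
$$\langle gb^g,s\rangle=\langle gb^g,b\rangle=\ell(b)=\pi(\tilde f\,\bar s_K)=\langle F^0,s\rangle .$$
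This proves the claim.

We can thus choose simple $\psi$ and $A$ along which $\Phi:=F/g\to b^g$ in $\mathcal H$. Then $\bar\Phi\to0$. Along the pair chain, $\Phi_l-\bar\Phi_l$ is a martingale difference. The function $\bar\Phi_l$ is a centered function of the chain $(X_k)$, which is reversible and uniformly ergodic and so has a spectral gap. Hence, with $C$ independent of $\psi$ and $A$,
$$\Sigma(\mathsf d)^{1/2}\le I_g(\Phi-\bar\Phi)^{1/2}+C\,I_g(\bar\Phi)^{1/2}\longrightarrow I_g(b^g)^{1/2}.$$
Now use (12). ∎

*Proof of Theorem 3.4.* Let $g\in\mathcal G$ and $\varepsilon>0$. There are a rational $a$ and a simple $\gamma$ whose weight $g^*$ satisfies $g^*\ge g/(1+\varepsilon)$. Then $V(g^*)\le(1+\varepsilon)V(g)$. Lemmas 4.6 and 4.8 therefore give $\inf_j\Sigma(\mathsf d_j)\le V_\star$.

Fix $c>0$ and let $\mathsf m'\in B(c/\sqrt n)$. For large $n$, Lemma 4.7 shows that $\hat\Sigma_j$ has mean $\Sigma(\mathsf d_j)+O(m^{-1/2})$ and variance $O(1/m)$. There are at most $\log n$ designs in $J_n$, each of size at most $\log n$. So, uniformly in $\mathsf m'$,
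$$\mathbb E'\max_{j\in J_n}|\hat\Sigma_j-\Sigma(\mathsf d_j)|\le C(\log n)^{q+1}n^{-1/6}\longrightarrow0 .$$
The selected design $\hat{\mathsf d}$ thus satisfies $\mathbb E'\Sigma(\hat{\mathsf d})\le\min_{j\in J_n}\Sigma(\mathsf d_j)+o(1)$.

The first step of Algorithm 2.4 uses $o(n)$ calls. Apply Lemma 4.7 to the second step, conditionally on the first. Every $j$ eventually belongs to $J_n$, so
$$\sigma^2(T)\le\inf_j\Sigma(\mathsf d_j)\le V_\star .$$
Theorem 3.3 gives equality.

For fixed $a$ and $\gamma_l\equiv1$, the same argument and Lemma 4.8 give $\sigma^2(T)\le V(a)$. The law of large numbers for the chains $P^{(l)}$ gives (2) with weight $a$. So Theorem 3.3 again gives equality. ∎

### 4.6. Proof of Proposition 3.1

Fix a bounded $h$ and a level $l$, and write $P$ and $Q$ for $P^{(l)}$ and $Q^{(l)}$. The possible components $b_l$ of a direction $(h,b)$ are the functions $s-h$, where $s$ is bounded and symmetric with $\bar s=h$.

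Let $u=(I+P)^{-1}h\in L^2(\pi^{(l)})$ and $s^0(x,y)=u(x)+u(y)$. Then $\overline{s^0}=h$. For any $s$ as above, $Q(s^0(s-s^0))=2\langle u,\overline{s-s^0}\rangle_l=0$. Therefore
$$Q((s-h)^2)=Q(s^2)-\langle h,h\rangle_l\ge Q((s^0)^2)-\langle h,h\rangle_l=\langle h,(I-P)(I+P)^{-1}h\rangle_l .$$

This lower bound is the infimum. Indeed, $r^j=h-\overline{\chi_j(s^0)}$ is bounded and tends to 0 in $L^2$. Add to $\chi_j(s^0)$ the function given by Lemma 4.1 for $r^j$. The result is a bounded symmetric $s^j$ with $\overline{s^j}=h$, and $s^j\to s^0$ in $L^2(Q)$. This proves the equality in (6).

By (A1), $(I-P)(I+P)^{-1}\le(I-P)/(2\delta)$. Hence
$$V(a)\ge\sup_h\Big\{2\pi(\tilde fh)-\frac{\mathcal E_a(h)}{2\delta}\Big\}=2\delta\sup_h\{2\nu_a(w\tilde fh)-\mathcal E_a(h)\}.$$
Since $w\le1/a_K$, Lemma 4.3(1) applies to $G=w\tilde f$. It shows that the right side is at least $\delta\,\sigma^2_{\rm ST}(a)$. ∎

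## References

[1] Atchadé, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* **20** 841–868.

[2] Atchadé, Y. and Wang, Y. (2015). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **52** 811–825.

[3] Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

[4] Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

[5] Bercu, B., Del Moral, P. and Doucet, A. (2012). Fluctuations of interacting Markov chain Monte Carlo methods. *Stochastic Process. Appl.* **122** 1304–1331.

[6] Chak, M., Lelièvre, T., Stoltz, G. and Vaes, U. (2023). Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.

[7] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

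[8] Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2014). A central limit theorem for adaptive and interacting Markov chains. *Bernoulli* **20** 457–485.

[9] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[10] Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16** 1069–1112.

[11] Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. *Ann. Statist.* **26** 2128–2156.

[12] Greenwood, P. E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. *Ann. Statist.* **23** 132–143.

[13] Greenwood, P. E. and Wefelmeyer, W. (1999). Reversible Markov chains and optimality of symmetrized empirical estimators. *Bernoulli* **5** 109–123.

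[14] Kessler, M., Schick, A. and Wefelmeyer, W. (2001). The information in the marginal law of a Markov chain. *Bernoulli* **7** 243–266.

[15] Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[16] Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. Ser. B* **65** 585–618.

[17] Kou, S. C., Zhou, Q. and Wong, W. H. (2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. *Ann. Statist.* **34** 1581–1619.

[18] Marinari, E. and Parisi, G. (1992). Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* **19** 451–458.

[19] Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* **6** 831–860.

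[20] Pillai, N. S. and Smith, A. (2013). Finite sample properties of adaptive Markov chains via curvature. arXiv:1309.6699.

[21] Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2** 13–25.

[22] Schmidler, S. C. and Woodard, D. B. (2010). Lower bounds on the convergence rates of adaptive MCMC methods. ORIE technical report, Cornell Univ.

[23] Torrie, G. M. and Valleau, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* **23** 187–199.

[24] Trevisan, L. (2012). Max cut and the smallest eigenvalue. *SIAM J. Comput.* **41** 1769–1786.

[25] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[26] Webber, R. J., Aristoff, D. and Simpson, G. (2020). A splitting method to reduce MCMC variance. arXiv:2011.13899.
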